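\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bF}{\mathbf{F}}

\title{On the Largest Group Size for Perfect Classification\\ of HDLSS Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The block-generalized classifiers of Roy, Sarkar, Dutta and Ghosh classify perfectly in high dimension, low sample size (HDLSS) problems when the populations differ on known groups of variables of bounded size. We determine how large the groups can be. We consider two populations whose $d$ variables form independent groups of size $m$. The mean square within a group is essentially at most one, and the group distributions stay separated in total variation, on average, when $N(0,\sigma^2)$ noise is added to each variable. With $n=d^{\beta+o(1)}$ training observations per class and $0\le\beta<1$, the limiting minimax misclassification probability jumps from $0$ to $1/2$ at
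\[
m=(1+2\beta)\,\frac{\log d}{\log(1+\sigma^{-2})}.
\]
The denominator is twice the capacity of the Gaussian channel. For the average distance classifier built on a sum of transformed group distances, the best threshold has $1+\beta$ in place of $1+2\beta$, and the square root transformation attains it for every $\sigma$. For fixed $n$, this transformation makes both the average distance and the nearest neighbor classifier optimal. In the same worst-case sense, the logarithmic transformation fails at a strictly smaller multiple of $\log d$, and the Gaussian one fails at order $\sqrt{\log d}$. We also find the sharp exponential rate, in $m$, of the smallest energy distance between two such separated distributions.
\end{abstract}

\section{Introduction}\label{intro}

Distance based classifiers are attractive when the dimension $d$ of the data is much larger than the sample size. In this high dimension, low sample size (HDLSS) setting, however, Euclidean distances concentrate around values determined by the first two moments \citep{HMN}. The scale-adjusted average distance (SAVG) classifier of \citet{CH} and the nearest neighbor classifier based on mean absolute differences of distances (NN-MADD) of \citet{PMG} inherit this limitation.

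\citet{Roy} removed it by splitting the variables into $b$ groups. For groups of a common size $m$, their dissimilarity is
\begin{equation}\label{hb}
h_b(\mathbf u,\mathbf v)=\frac1b\sum_{i=1}^b\gamma\big(m^{-1}\|\mathbf u_i-\mathbf v_i\|^2\big).
\end{equation}
They also allow an outer transformation $\phi$. We take $\phi(t)=t$ throughout, as they do in their experiments. They proved that the resulting block-generalized classifiers, bgSAVG and NN-bgMADD, have vanishing error when the groups are known, weakly dependent, separated in energy distance and of \emph{bounded size}. They left open the case in which both the number and the size of the groups diverge. They also compared
\[
\gamma_1(t)=1-e^{-t},\qquad \gamma_2(t)=\log(1+t),\qquad \gamma_3(t)=\sqrt t/2
\]
numerically, and none of the three was best in all their examples.

Larger groups expose more of the joint distribution, so one would like to use them. The next example indicates what they cost.

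\begin{ex}\label{ex1}
Fix $2K$ well separated points in a ball of radius $\sqrt m$ in $\R^m$. In each group, split these points into two halves in a way unknown to the statistician. The two populations are uniform on the two halves.
\end{ex}

The Bayes risk here is zero. But a group of the test observation is of little use unless it repeats a value in the training sample, and $K$ can be exponential in $m$. This suggests that no distribution-free guarantee extends beyond $m$ of order $\log d$. It does not tell us whether that order can be reached, with which constant, or by which classifier.

In this article, we answer these questions for two populations with independent, suitably scaled groups. We call the populations separated if their group distributions remain apart in total variation after $N(0,\sigma^2)$ noise is added to each variable (see (B1)--(B3) in Section~\ref{model}). Put
\begin{equation}\label{m0}
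C_\sigma=\tfrac12\log(1+\sigma^{-2}),\qquad m_0=\frac{\log d}{2C_\sigma}.
\end{equation}
The constant $C_\sigma$ is the Shannon capacity of the Gaussian channel with unit power. Table~\ref{tab} gives the group size up to which the worst-case error tends to zero, with $n$ training observations per class.

\begin{table}[ht]
\centering
\caption{Thresholds for the group size under (B1)--(B3).}\label{tab}
\smallskip
\begin{tabular}{lll}
\hline
Sample size & Classifier & Threshold\\
\hline
$n=d^{\beta+o(1)}$, $0\le\beta<1$ & best possible & $(1+2\beta)m_0$\\
 & bgSAVG with the best $\gamma$, or with $\gamma_3$ & $(1+\beta)m_0$\\
\hline
$n$ fixed & bgSAVG, NN-bgMADD with $\gamma_3$ & $m_0$ (optimal)\\
 & bgSAVG, NN-bgMADD with $\gamma_2$ & order $\log d$, below $m_0$\\
 & bgSAVG, NN-bgMADD with $\gamma_1$ & order $\sqrt{\log d}$\\
\hline
\end{tabular}
\end{table}

Group-wise energy distances were also developed by \citet{CZ} for testing, and \citet{Roy2} used groups of size one and two for screening. For a single large group, \citet{Ram} and \citet{YZ} describe the power of kernel and energy tests through low order moments, under structural assumptions on the data. We make no structural assumption inside a group. The smoothed total variation distance was studied by \citet{Gold}.

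The closest inequalities to ours are those of \citet{GJPS}, who bound total variation by the energy distance for smooth densities, Gaussian mixtures and discrete distributions. For the first two classes, they optimize the dependence on the distance in a fixed dimension and leave dimension-dependent constants unspecified. Comparisons with the Wasserstein distance can be found in \citet{Col}. Our problem needs the other regime, in which the separation is fixed and the dimension grows. We show that the smallest possible energy distance is then $\exp\{-C_\sigma m+o(m)\}$.

Trade-offs between training and test sample sizes are known for a single pair of distributions on a large alphabet \citep{BV,GP}. In our problem each group has its own pair of distributions and supplies one test value. Our lower bound adapts the device of hiding informative light atoms among uninformative heavy ones \citep{Batu,Val}. Our optimal classifier uses channel simulation by rejection sampling \citep{BSST,HJMR}. To our knowledge, the thresholds in Table~\ref{tab} and the exponent above are new.

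Section~\ref{model} sets up the problem. Section~\ref{all} finds the threshold for arbitrary classifiers, and Section~\ref{bg} treats the block-generalized ones. Section~\ref{conc} discusses the scope of the results. The proofs are collected in Appendix~\ref{app}.

\section{Classification with Growing Groups of Variables}\label{model}

We observe independent samples $\bX_{j1},\ldots,\bX_{jn}$ from $\bF_j$ for $j=1,2$, where $n\ge2$. An independent test observation $\bZ$ comes from $\bF_1$ or $\bF_2$ with equal probabilities. The $d=mb$ variables form $b$ known groups of size $m$. We write $\bZ_i$ and $\bX_{jl,i}$ for the $i$-th groups of $\bZ$ and $\bX_{jl}$, and $\bF_{j,i}$ for the distribution of the $i$-th group under $\bF_j$.

\subsection{Block-Generalized Classifiers}

The bgSAVG classifier chooses the class $j$ that minimizes
\[
\xi_j(\bZ)=\frac1n\sum_{l}h_b(\bZ,\bX_{jl})-\frac1{2n(n-1)}\sum_{l\ne l'}h_b(\bX_{jl},\bX_{jl'}).
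\]
The NN-bgMADD classifier chooses the class of the training observation $\bX$ that minimizes
\[
\psi_b(\bZ,\bX)=\frac1{2n-1}\sum_{\bX'}\big|h_b(\bZ,\bX')-h_b(\bX,\bX')\big|,
\]
where $\bX'$ runs over the other training observations. Ties may be broken in any way.

We call $\gamma$ \emph{admissible} if it is continuous, $\gamma(0)=0$, and $\gamma'$ is completely monotone and non-constant. These are the functions used by \citet{Roy}. By Bernstein's theorem,
\begin{equation}\label{bern}
\gamma(t)=a_0t+\int_{(0,\infty)}(1-e^{-\lambda t})\,\nu(d\lambda),
\end{equation}
where $a_0\ge0$, $\nu\ne0$ and $\int\min(1,\lambda)\,\nu(d\lambda)<\infty$. The functions $\gamma_1,\gamma_2,\gamma_3$ are admissible. For $\gamma_1$, the measure $\nu$ is the point mass at $1$. For $\gamma_2$, it has density $e^{-\lambda}/\lambda$.

For distributions $P,Q$ on $\R^m$ with $\mu=P-Q$, the energy is
\[
\En_\gamma(P,Q)=-\frac12\iint\gamma\big(m^{-1}\|x-y\|^2\big)\,\mu(dx)\,\mu(dy).
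\]
It is non-negative for admissible $\gamma$. The usual energy distance is $4\sqrt m\,\En_{\gamma_3}$. The separation assumption (A7) of \citet{Roy} requires $\tilde\xi_b=b^{-1}\sum_i\En_\gamma(\bF_{1,i},\bF_{2,i})$ to stay away from zero.

\subsection{Assumptions}

To compare classifiers, we need a notion of separation that does not refer to $\gamma$. Let $g$ be the $N_m(0,\sigma^2I)$ density and put
\[
\TV_\sigma(P,Q)=\TV(P*g,Q*g)=\tfrac12\|\mu*g\|_1 .
\]
Then $\{1-\TV_\sigma(P,Q)\}/2$ is the Bayes risk for one group measured with error of variance $\sigma^2$. The noise only serves to define separation. All classifiers see the original data.

Fix $\sigma>0$ and $0<\eta<1$. We assume the following.
\begin{itemize}
\item[(B1)] Under each population, the $b$ groups are independent.
\item[(B2)] If $U\sim\bF_{j,i}$, then $\E\|U\|^4\le m^2$ and $\Prob(\|U\|^2>m)\le\eta/4$, for all $i$ and $j$.
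\item[(B3)] $b^{-1}\sum_{i=1}^b\TV_\sigma(\bF_{1,i},\bF_{2,i})\ge\eta$.
\end{itemize}
Assumption (B2) fixes the unit of measurement. It holds for every distribution on the ball $\Ball=\{x:\|x\|^2\le m\}$, and it also permits unbounded data. The distributions may change from one group to the next, and the dependence inside a group is arbitrary.

Assumption (B3) extends (A7) to growing groups. Indeed, for fixed $m$ the distributions with $\E\|U\|^4\le m^2$ form a weakly compact set. On pairs from this set, $\TV_\sigma$ and $\En_\gamma$ (for admissible $\gamma$) are continuous and vanish exactly on the diagonal. So the average of one stays away from zero if and only if the average of the other does.

For a given classifier, let $\Delta^*$ be the supremum of its misclassification probability over all pairs $(\bF_1,\bF_2)$ satisfying (B1)--(B3). We take limits along sequences $(m,b,n)$ with
\[
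d\to\infty,\qquad \log n/\log d\to\beta\in[0,1),
\]
and we write $\rho=m/m_0$, with $m_0$ as in \eqref{m0}. A fixed $n$ has $\beta=0$. The letters $a$ and $A$ denote positive constants that depend only on $\sigma$, $\eta$ and $\gamma$, and may change from line to line.

\section{Behavior of Arbitrary Classifiers in HDLSS Asymptotic Regime}\label{all}

\subsection{A Lower Bound}

Put $\theta=(1-\eta)/2$, so that $(1-\theta)^2\ge\eta$. We use Shannon's coding theorem in the following form \citep[Theorem~9.1.1]{CT}. For all large $m$, there are $2K_m$ points in $\Ball$, with
\begin{equation}\label{code}
K_m=\exp\{C_\sigma m-o(m)\},
\end{equation}
and a decoder that recovers each of these points $x$ from $x+N_m(0,\sigma^2I)$ with probability at least $1-\theta/2$. We call these points \emph{the code}. Using the decoder as a test gives
\begin{equation}\label{codesep}
\TV_\sigma(P,Q)\ge1-\theta\quad\text{if $P$ and $Q$ are supported on disjoint parts of the code.}
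\end{equation}

We use the code in Example~\ref{ex1} and add to both populations a common random component. This component produces repeated values that carry no information about the class.

\begin{lem}\label{lower}
For all large $m$ and all $b$ and $n$, every classifier, randomized or not, satisfies
\[
\Delta^*\ge\frac12-\frac{5n\sqrt b}{\theta K_m}.
\]
\end{lem}

\subsection{A Classifier Based on Voting}

To match this bound, we partition $\R^m$ at random into about $e^{C_\sigma m}$ cells and let each group vote. Let $g_0$ be the $N_m(0,(1+\sigma^2)I)$ density, and put
\[
M=\exp\big(C_\sigma m+\sqrt{8m/\eta}\big),\qquad L=\lceil 2M\log(16/\eta)\rceil .
\]
Carry out the following steps for each group $i$, with fresh randomness each time.
\begin{enumerate}
\item Draw $W_1,\ldots,W_L$ from $g_0$ and $t_1,\ldots,t_L$ uniformly from $[0,1]$, all independently. The cell $c(x)$ of a point $x$ is the least $l$ with $t_lMg_0(W_l)\le g(W_l-x)$. If there is none, put $c(x)=0$.
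\item Draw independent uniform labels $j_1,\ldots,j_{n-1}\in\{1,2\}$. For a cell $z$, find the least $l\le n-1$ with $c(\bX_{j_ll,i})=z$. Put $w(z)=1$ if $j_l=1$ and $w(z)=-1$ if $j_l=2$. If there is no such $l$, put $w(z)=0$.
\item Compute the vote $V_i=w(c(\bZ_i))-\frac12\{w(c(\bX_{1n,i}))+w(c(\bX_{2n,i}))\}$.
\end{enumerate}
The voting classifier chooses the first class if $\sum_iV_i>0$, and the second class otherwise.

\begin{lem}\label{upper}
For all $m$, $b$ and $n\ge2$, the voting classifier satisfies
\[
\Delta^*\le\exp\bigg\{-\frac{\eta^4b}{2048}\Big(1+\frac{L+1}{n-1}\Big)^{-2}\bigg\}.
\]
\end{lem}

The two lemmas together give our first main result.

\begin{thm}\label{minimax}
Consider the model (B1)--(B3), with $\log n/\log d\to\beta\in[0,1)$.\\
(a) If $\limsup\rho<1+2\beta$, then $\Delta^*\to0$ for the voting classifier.\\
(b) If $\liminf\rho>1+2\beta$, then $\liminf\Delta^*\ge1/2$ for every sequence of classifiers.
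\end{thm}

Part (b) applies even to classifiers that know the groups, $\sigma$ and $\eta$. The threshold does not depend on $\eta$. It therefore stays in place when the Bayes risk of each single noisy group is required to be below any given positive number.

\begin{rmk}\label{wass}
A similar threshold holds for Wasserstein separation. Suppose the groups are independent and supported in $\Ball$, and replace (B3) by $b^{-1}\sum_i\mathcal W_1(\bF_{1,i},\bF_{2,i})\ge\epsilon\sqrt m$ for a fixed $0<\epsilon<1$. Then the minimax error tends to $0$ if $\limsup m\log(1+4\epsilon^{-2})/\log d<1+2\beta$. It tends to $1/2$ if $\liminf m\log(\epsilon^{-2})/\log d>1+2\beta$. The ratio of these two bounds on $m$ tends to one as $\epsilon\to0$.
\end{rmk}

\section{Behavior of Block-Generalized Classifiers}\label{bg}

\subsection{Energy of Separated Distributions}

The voting classifier needs $\sigma$ and $\eta$, while the block-generalized classifiers do not. Their performance depends on how small the energy of a separated pair can be.

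\begin{thm}\label{energy}
Let $P$ and $Q$ be distributions on $\R^m$ that satisfy the bounds in (B2), with $\TV_\sigma(P,Q)\ge\eta/2$. Then, for every $m\ge1$,\\
(a) $\En_{\gamma_3}(P,Q)\ge\exp(-C_\sigma m-A\sqrt m)$,\\
(b) $\En_{\gamma_2}(P,Q)\ge\exp(-Am)$,\\
(c) $\En_\gamma(P,Q)\ge\exp(-Am^2)$ for every admissible $\gamma$.
\end{thm}

The next theorem shows that the constant $C_\sigma$ in (a) is the best possible for any $\gamma$, that $\gamma_2$ does not reach it, and that $\gamma_1$ is as weak as (c) allows.

\begin{thm}\label{examples}
In each case below, for all large $m$, there are $P$ and $Q$ that satisfy the bounds in (B2), have $\TV_\sigma(P,Q)\ge1-\theta$, and have the stated property.\\
(a) Let $\gamma$ be any non-decreasing function with $\gamma(0)=0$, possibly depending on $m$. Then $P$ and $Q$ are supported in $\Ball$, and $\En_\gamma(P,Q)\le\gamma(4)/K_m$.\\
(b) Let $\gamma$ be admissible with $\int_1^\infty e^{c\lambda}\nu(d\lambda)<\infty$ for some $c>0$, as is the case for $\gamma_2$. Then $P$ and $Q$ are supported in $\Ball$, and $\En_\gamma(P,Q)\le\exp\{-(C_\sigma+a)m\}$.\\
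(c) For $\gamma=\gamma_1$, we have $\En_\gamma(P,Q)\le\exp(-am^2)$.
\end{thm}

The pair in (b) lives on the code and has matching moments up to an order proportional to $m$. The pair in (c) consists of a smooth density and its restriction to a lattice. It has unbounded support, and all its moments match.

\subsection{Threshold for the bgSAVG Classifier}

Two lemmas convert these bounds into statements about misclassification probabilities.

\begin{lem}\label{success}
Let $\gamma$ be admissible, and suppose that (B1) and (B2) hold with $\tilde\xi_b>0$. Then the misclassification probabilities of bgSAVG and NN-bgMADD are at most
\[
\frac{A(\tilde\xi_b+n^{-1})}{b\,\tilde\xi_b^2}\qquad\text{and}\qquad\frac{An^2}{b\,\tilde\xi_b^2},
\]
respectively.
\end{lem}

\begin{lem}\label{failure}
Let $\gamma$ be non-decreasing with $\gamma(0)=0<\gamma(4)$. Let $P$ and $Q$ satisfy the bounds in (B2), with $\TV_\sigma(P,Q)\ge1-\theta$. Suppose that $\gamma(m^{-1}\|x-y\|^2)\le2\gamma(4)$ for all $x,y$ in the union of $\Ball$ and the two supports. Here $\gamma$, $P$ and $Q$ may vary along the sequence. Put $\En=\En_\gamma(P,Q)/\gamma(4)$.\\
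(a) If $n/b\to0$ and $\sqrt{nb}\,\max(\En,0)\to0$, then $\liminf\Delta^*\ge1/2$ for bgSAVG.\\
(b) If $n$ is fixed, $b\to\infty$ and $\sqrt b\,\En\to0$, then $\liminf\Delta^*>0$ for NN-bgMADD.
\end{lem}

\begin{thm}\label{savg}
Consider the model (B1)--(B3), with $\log n/\log d\to\beta\in[0,1)$.\\
(a) If $\limsup\rho<1+\beta$, then $\Delta^*\to0$ for bgSAVG with $\gamma_3$.\\
(b) If $\liminf\rho>1+\beta$, then $\liminf\Delta^*\ge1/2$ for bgSAVG with any non-decreasing $\gamma$ such that $\gamma(0)=0<\gamma(4)$. This holds even if $\gamma$ depends on $m$, $b$, $n$, $\sigma$ and $\eta$.
\end{thm}

So no deterministic choice of transformation or bandwidth improves on the threshold of $\gamma_3$. For $\beta=0$, this classifier attains the minimax threshold for all $\sigma$ and $\eta$ at once. For $\beta>0$, it gains only half as much from the extra observations as the voting classifier does.

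\subsection{Comparison of the Three Transformations}

We now return to a fixed sample size, which is the regime of \citet{Roy}.

\begin{thm}\label{compare}
Consider the model (B1)--(B3) with $n\ge2$ fixed. The following statements hold for both bgSAVG and NN-bgMADD.\\
(a) With $\gamma_3$, we have $\Delta^*\to0$ if $\limsup\rho<1$.\\
(b) With $\gamma_2$, there are constants $0<\rho_1<\rho_2<1$ such that $\Delta^*\to0$ if $\rho\le\rho_1$, and $\liminf\Delta^*>0$ if $\rho\ge\rho_2$.\\
(c) With $\gamma_1$, there are constants $0<a_1<a_2$ such that $\Delta^*\to0$ if $m\le a_1\sqrt{\log d}$, and $\liminf\Delta^*>0$ if $m\ge a_2\sqrt{\log d}$.\\
The first assertion in (c) holds for every admissible $\gamma$, with $a_1$ depending on $\gamma$. For bgSAVG, the lower limits in (b) and (c) are at least $1/2$.
\end{thm}

In this model, the assumption of bounded group size can thus be relaxed to $m=o(\sqrt{\log d})$ for all admissible $\gamma$, and the order $\sqrt{\log d}$ cannot be raised for that whole class. With $\gamma_3$, one can go up to $m_0$. By Theorem~\ref{minimax}, no classifier goes further.

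\section{Concluding Remarks}\label{conc}

We have found the largest group size that permits uniformly perfect classification under (B1)--(B3). Channel capacity enters from both sides. Channel coding shows that a group can hide $e^{C_\sigma m}$ distinguishable values, and channel simulation shows that about this many cells retain the separation.

The results describe the worst case. For a particular pair of populations, much larger groups may work. The ranking of the transformations also relies on (B2), so it does not conflict with the advantage of a bounded $\gamma$ for Cauchy data observed by \citet{Roy}. Our negative results carry over to any model that contains ours, including models with dependent groups. Our positive results are proved for independent groups.

We have not determined the exact constants for $\gamma_1$ and $\gamma_2$, the threshold of NN-bgMADD for growing $n$, or the behavior at the thresholds themselves.

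\appendix
\section{Proofs and Mathematical Details}\label{app}

We write $\hat\mu(k)=\int e^{-\mathrm ik^\top x}\mu(dx)$. The centered ball $B_r$ of radius $r$ in $\R^m$ has volume $\omega_mr^m$, where $\omega_m=\pi^{m/2}/\Gamma(m/2+1)\le(2\pi e/m)^{m/2}$. Put $K=K_m$, and arrange the code in pairs $\{x_{k,+1},x_{k,-1}\}$ for $1\le k\le K$. For $s\in\{-1,1\}^K$, let $P_s$ be the uniform distribution on $\{x_{k,s_k}:1\le k\le K\}$.

\begin{proof}[\bf Proof of Lemma \ref{lower}]
Independently for each group, draw a uniform sign vector $s$ and an independent Dirichlet vector $(D_1,\ldots,D_K)$ with all parameters equal to $n/K$. Let $H$ put mass $D_k/2$ on each point of the $k$-th pair. The two distributions of this group are
\[
p=\theta H+(1-\theta)P_s,\qquad q=\theta H+(1-\theta)P_{-s}.
\]
They are supported in $\Ball$, and $\TV_\sigma(p,q)\ge(1-\theta)^2\ge\eta$ by \eqref{codesep}. Taking products over the groups gives a prior on pairs that satisfy (B1)--(B3).

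Let $\mathbb P_j$ be the law of the training sample and $\bZ$, averaged over this prior, when $\bZ$ belongs to class $j$. Then $\Delta^*\ge\{1-\TV(\mathbb P_1,\mathbb P_2)\}/2$. Both laws are products over the groups.

Fix a group and let $\mathcal T$ be its $2n$ training values. Their law is the same under $\mathbb P_1$ and $\mathbb P_2$. Given $\mathcal T$, the test value has law $\bar p=\E(p\mid\mathcal T)$ or $\bar q=\E(q\mid\mathcal T)$. The squared Hellinger distance for this group is therefore
\begin{equation}\label{hell}
\E\sum_z\big(\sqrt{\bar p(z)}-\sqrt{\bar q(z)}\big)^2\le\E\sum_z\frac{\{\bar p(z)-\bar q(z)\}^2}{\bar p(z)+\bar q(z)}.
\end{equation}
On the $k$-th pair, $p-q=\pm(1-\theta)s_k/K$. Hence $|\bar p-\bar q|\le1/K$ everywhere. If no training value lies in the $k$-th pair, the likelihood does not involve $s_k$, and so $\bar p=\bar q$ on that pair.

Suppose instead that the $l$-th training value is a point $z$ of the $k$-th pair. Attach to each training value a latent indicator of whether it was drawn from $H$. Condition on $s$ and on the values and indicators of the other $2n-1$ observations. The vector $D$ is then Dirichlet, with $k$-th parameter at least $n/K$ and total parameter at most $3n-1$. So the conditional probability that the $l$-th value is drawn from $H$ and equals $z$ is at least $\theta/(6K)$. The probability that it is drawn from the other component and equals $z$ is at most $(1-\theta)/K$.

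By Bayes' rule, given that this value equals $z$, it came from $H$ with probability at least $\theta/6$. In that event, the updated mean of $D_k$ is at least $1/(3n)$. It follows that $\E(D_k\mid\mathcal T)\ge\theta/(18n)$. Hence $\bar p+\bar q\ge\theta^2/(18n)$ at both points of the pair.

At most $4n$ points contribute to \eqref{hell}, which is thus at most $72n^2/(\theta K)^2$. The squared Hellinger distance is subadditive over products and bounds $\TV^2$. Therefore $\TV(\mathbb P_1,\mathbb P_2)\le\sqrt{72b}\,n/(\theta K)$, and the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{upper}]
We first show that the cells retain the separation. Let $x\in\Ball$ and $N\sim N_m(0,I)$. Then
\[
\log\frac{g(\sigma N)}{g_0(x+\sigma N)}=C_\sigma m+\frac{\|x\|^2+2\sigma x^\top N-\|N\|^2}{2(1+\sigma^2)}.
\]
The last term has non-positive mean and variance at most $m/2$. By Chebyshev's inequality, the ratio of densities exceeds $M$ with probability at most $\eta/16$. So the function $f_x(y)=\min\{g(y-x),Mg_0(y)\}$ has integral $I_x\ge1-\eta/16$.

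Each index in Step~1 is accepted with probability $I_x/M\ge1/(2M)$. Hence $\Prob\{c(x)=0\}\le e^{-L/(2M)}\le\eta/16$. Given $c(x)\neq0$, the point $W_{c(x)}$ has density $f_x/I_x$. Put $W_0=0$. The law of $W_{c(x)}$ is then within $\eta/8$ of $N_m(x,\sigma^2I)$ in total variation. By (B2), if $U\sim\bF_{j,i}$, the law of $W_{c(U)}$ is within $3\eta/8$ of $\bF_{j,i}*g$.

Let $p_i$ and $q_i$ be the laws of $c(U)$ in the two classes, given the draws in Step~1. The map $z\mapsto W_z$ is the same for both classes. By data processing and convexity,
\begin{equation}\label{keep}
\E\,\TV(p_i,q_i)\ge\TV_\sigma(\bF_{1,i},\bF_{2,i})-3\eta/4 .
\end{equation}

We next compute the mean of a vote. Condition on Step~1, drop the index $i$ from $p_i$ and $q_i$, and put $r=(p+q)/2$. For a cell $z$ with $r(z)>0$,
\[
\E\,w(z)=\frac{p(z)-q(z)}2\cdot\frac{1-\{1-r(z)\}^{n-1}}{r(z)}.
\]
Since $(1-r)^{n-1}\le\{1+(n-1)r\}^{-1}$, the second factor is at least $\{r(z)+(n-1)^{-1}\}^{-1}$. The three observations used in Step~3 are independent of $w$. If $\bZ$ belongs to the first class, the conditional mean of $V_i$ is therefore
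\[
\frac12\sum_z\{p(z)-q(z)\}\,\E\,w(z)\ge\frac14\sum_z\frac{\{p(z)-q(z)\}^2}{r(z)+(n-1)^{-1}}\ge\frac{\TV(p,q)^2}{1+(L+1)/(n-1)},
\]
by the Cauchy--Schwarz inequality. For the second class, the mean changes sign.

Now remove the conditioning. Jensen's inequality, \eqref{keep} and (B3) show that $b^{-1}\sum_i\E V_i$ has the correct sign, with absolute value at least
\[
v=\frac{\eta^2}{16}\Big(1+\frac{L+1}{n-1}\Big)^{-1}.
\]
Given the class of $\bZ$, the votes are independent and lie in $[-2,2]$. Hoeffding's inequality bounds the error by $\exp(-bv^2/8)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{minimax}]
In (a), $m=O(\log d)$, so $b=d^{1-o(1)}$. Also $L\le d^{1/2+\beta-\epsilon}$ eventually, for some $\epsilon>0$. Thus $b\min(1,n^2/L^2)\to\infty$, and Lemma~\ref{upper} applies. In (b), $m\to\infty$, and \eqref{code} gives $K_m\ge d^{1/2+\beta+\epsilon}$ eventually, for some $\epsilon>0$. Thus $n\sqrt b/K_m\to0$, and Lemma~\ref{lower} applies.
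\end{proof}

\begin{proof}[\bf Proof of Remark \ref{wass}]
Let $U\sim P$ and $U'\sim Q$ take values in $\Ball$. Couple their noisy versions $U+\sigma N$ and $U'+\sigma N'$ so that they agree with probability $1-\TV_\sigma(P,Q)$. When they agree, $\|U-U'\|\le\sigma\|N\|+\sigma\|N'\|$. Otherwise, $\|U-U'\|\le2\sqrt m$. Hence $\mathcal W_1(P,Q)\le2\sqrt m\{\sigma+\TV_\sigma(P,Q)\}$. So (B3) holds for every $\sigma<\epsilon/2$, with $\eta=\epsilon/2-\sigma$. Apply Theorem~\ref{minimax}(a) with $\sigma$ close to $\epsilon/2$.

For the converse, take $\epsilon'\in(\epsilon,1)$ close to $\epsilon$. By comparing volumes, a maximal $\epsilon'\sqrt m$-separated subset of $\Ball$ has at least $(1/\epsilon')^m$ points. Use it in place of the code in the proof of Lemma~\ref{lower}, dropping one point if necessary, and take $\theta=1-\epsilon/\epsilon'$. By Kantorovich duality, $\mathcal W_1(p,q)=(1-\theta)\mathcal W_1(P_s,P_{-s})\ge\epsilon\sqrt m$. The rest of that proof is unchanged.
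\end{proof}

For the next two proofs, define
\[
\cM(\kappa)=\iint e^{-\kappa\|x-y\|^2}\mu(dx)\,\mu(dy)=\int|\hat\mu(k)|^2\varphi_\kappa(k)\,dk,
\]
where $\varphi_\kappa$ is the $N_m(0,2\kappa I)$ density. Since $\mu$ has total mass zero, \eqref{bern} gives
\begin{equation}\label{mix}
\En_\gamma(P,Q)=\frac{a_0}m\Big\|\int x\,\mu(dx)\Big\|^2+\frac12\int\cM(\lambda/m)\,\nu(d\lambda).
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{energy}]
For $x\in\Ball$, the variable $\|x+\sigma N\|^2$ has mean at most $(1+\sigma^2)m$ and variance at most $(4\sigma^2+2\sigma^4)m$. Choose $R^2=(1+\sigma^2)m+A\sqrt m$ so that this variable exceeds $R^2$ with probability at most $\eta/8$. By (B2), each of $P*g$ and $Q*g$ has mass at most $3\eta/8$ outside $B_R$. Since $\|\mu*g\|_1\ge\eta$, we get
\begin{equation}\label{inside}
\int_{B_R}|\mu*g|\ge\eta/4 .
\end{equation}

(a) We replace the Gaussian noise by noise that is uniform on a ball. We then use Fourier estimates for balls, in the manner of discrepancy theory \citep{BC}.

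Let $u_r$ be the uniform density on $B_r$. The first $m$ coordinates of a uniform point on the unit sphere of $\R^{m+2}$ are uniform on $B_1$. Hence $g=\E\,u_r$, where $r^2\sim\sigma^2\chi^2_{m+2}$. Let $r_m>0$ be the $\eta/16$ quantile of $r$. Chebyshev's inequality gives $r_m^2\ge\sigma^2m-A\sqrt m$. Since $\|\mu*u_r\|_1\le2$, the radii below $r_m$ contribute at most $\eta/8$ to \eqref{inside}. So there is a fixed $r\ge r_m$ with $\int_{B_R}|\mu*u_r|\ge\eta/8$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\eta^2/64\le\omega_mR^m\,\|\mu*u_r\|_2^2 .
\end{equation}

The indicator of $B_r$ has Fourier transform $(2\pi r/\|k\|)^{m/2}J_{m/2}(r\|k\|)$, where $J$ denotes the Bessel function. We claim that $tJ_{m/2}(t)^2\le m$ for all $t>0$. For $t\le m$, this follows from $|J_{m/2}|\le1$. For $t>m$, it follows from the bound $J_\tau(t)^2\le2/(\pi\sqrt{t^2-\tau^2})$, valid for $t>\tau\ge1/2$ \citep[Section~13.74]{Wat}. Plancherel's identity now gives
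\begin{equation}\label{pl}
\|\mu*u_r\|_2^2=\frac1{\omega_m^2r^m}\int\frac{|\hat\mu(k)|^2J_{m/2}(r\|k\|)^2}{\|k\|^m}\,dk\le\frac m{\omega_m^2r^{m+1}}\int\frac{|\hat\mu(k)|^2}{\|k\|^{m+1}}\,dk .
\end{equation}
By the Fourier formula for the energy distance \citep{SR}, the last integral equals $4\sqrt m\,c_m\En_{\gamma_3}(P,Q)$, where $c_m=\pi^{(m+1)/2}/\Gamma(\frac{m+1}2)$. The inequality $\Gamma(t+\frac12)\le\sqrt t\,\Gamma(t)$ gives $c_m/\omega_m\le2\sqrt m$. Combining \eqref{cs} and \eqref{pl}, we obtain
\[
\En_{\gamma_3}(P,Q)\ge\frac{\eta^2r_m}{512\,m^2}\Big(\frac{r_m}R\Big)^m .
\]
Finally, $m\log(R/r_m)\le C_\sigma m+O(\sqrt m)$. This proves (a).

(b), (c) Put $\kappa_1=1/(4\sigma^2)$. Then $\cM(\kappa_1)=(4\pi\sigma^2)^{m/2}\|\mu*g\|_2^2$. By \eqref{inside} and the Cauchy--Schwarz inequality,
\[
\cM(\kappa_1)\ge\frac{\eta^2(4\pi\sigma^2)^{m/2}}{16\,\omega_mR^m}\ge e^{-A_1m}
\]
for a constant $A_1$. We have $|\hat\mu|\le2$ and $\Prob(\chi^2_m\ge t)\le2^{m/2}e^{-t/4}$. So there is a constant $A_2$ such that the region $\|k\|^2>A_2m$ contributes at most $e^{-A_1m}/2$ to $\cM(\kappa_1)$. Comparing $\varphi_\kappa$ with $\varphi_{\kappa_1}$ on the remaining region gives, for every $\kappa>0$,
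\[
\cM(\kappa)\ge\tfrac12e^{-A_1m}(\kappa_1/\kappa)^{m/2}\exp\{-A_2m/(4\kappa)\}.
\]
Insert this in \eqref{mix}. For (b), keep only $\lambda\in[m,m+1]$. This interval has $\nu$-measure at least $e^{-m-1}/(m+1)$, and $\kappa=\lambda/m$ lies in $[1,2]$. For (c), keep only $\lambda$ in a fixed compact subinterval of $(0,\infty)$ that has positive $\nu$-measure.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{examples}]
(a) Take $P=P_s$ and $Q=P_{-s}$. When we average over uniform signs $s$, the terms involving two different pairs vanish. Thus
\[
\E\,\En_\gamma(P_s,P_{-s})=\frac1{K^2}\sum_{k=1}^K\gamma\big(m^{-1}\|x_{k,+1}-x_{k,-1}\|^2\big)\le\frac{\gamma(4)}K .
\]
Some $s$ satisfies this bound. The separation follows from \eqref{codesep}.

(b) List the code as $y_1,\ldots,y_{2K}$. Choose $\alpha>0$ with $\alpha\log\{e(1+1/\alpha)\}<C_\sigma$, and put $D=\lceil\alpha m\rceil$. The polynomials of degree at most $D$ on $\R^m$ form a space of dimension
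\[
\binom{m+D}D\le\{e(1+1/\alpha)\}^{\alpha m+1}\le K
\]
for large $m$. Let $V$ consist of the vectors $w\in\R^{2K}$ such that $\sum_lw_lf(y_l)=0$ for all these polynomials $f$. Then $\dim V\ge K$.

Define $\alpha'>0$ by $4e\alpha'/\alpha=e^{-2C_\sigma/\alpha}$, and put $\bar\nu=\nu((\alpha'm,\infty))$. By assumption, $\bar\nu\le Ae^{-c\alpha'm}$. The matrix $G$ with entries
\[
G_{ll'}=\int_{\lambda>\alpha'm}e^{-\lambda\|y_l-y_{l'}\|^2/m}\,\nu(d\lambda)
\]
is positive semi-definite and has trace $2K\bar\nu$. Let $\Pi$ be the orthogonal projection on $V$, and let $w\sim N(0,\Pi)$. Then
\[
\E\,w^\top Gw=\mathrm{tr}(\Pi G)\le2K\bar\nu,\qquad \E\|w\|_1=\sqrt{2/\pi}\sum_l\sqrt{\Pi_{ll}}\ge\sqrt{2/\pi}\,K .
\]
In particular $\E\|w\|_1^2\ge K^2/2$, so some non-zero $w\in V$ has $w^\top Gw\le(4\bar\nu/K)\|w\|_1^2$. Scale it so that $\|w\|_1=2$. Its entries sum to zero, so its positive and negative parts define distributions $P$ and $Q$ on disjoint parts of the code. They are separated by \eqref{codesep}.

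We bound the terms of \eqref{mix}. The first term vanishes because $D\ge1$. The range $\lambda>\alpha'm$ contributes $w^\top Gw/2\le8\bar\nu/K$. For $\lambda\le\alpha'm$, expand $e^{-\lambda t}$ up to degree $D$ in $t=\|x-y\|^2/m\in[0,4]$. If $j\le D$, every monomial of $\|x-y\|^{2j}$ has degree at most $D$ in $x$ or in $y$, and so it integrates to zero against $\mu\otimes\mu$. Only the Taylor remainder survives, and
\[
\cM(\lambda/m)\le\frac{4(4\lambda)^{D+1}}{(D+1)!}\le16\lambda\Big(\frac{4e\lambda}D\Big)^D\le16\lambda\,e^{-2C_\sigma m}.
\]
Since $\int\lambda\,\nu(d\lambda)<\infty$, we get $\En_\gamma(P,Q)\le Ae^{-2C_\sigma m}+Ae^{-c\alpha'm}/K$. Now use \eqref{code}.

(c) We use a high-dimensional version of a classical way of producing distinct characteristic functions that agree near the origin \citep[Chapters~XV and XIX]{Fel}. Fix a Schwartz probability density $f_1$ on $\R$ whose Fourier transform is supported in $[-1,1]$. For instance, normalize the square of the Fourier transform of a smooth even bump on $[-\frac12,\frac12]$. Put $v=10\sigma$. Choose $\alpha\in(0,1)$ with $\alpha^2v^4\int t^4f_1(t)\,dt\le\eta/4$, and let $\ell=\lfloor\alpha m\rfloor$. We work in $\R^\ell$ and set the other coordinates to zero. This changes neither $\TV_\sigma$ nor the distances.

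The density $f(x)=\prod_{l\le\ell}v^{-1}f_1(x_l/v)$ has $\hat f(k)=0$ for $\|k\|>\sqrt\ell/v$. By the Minkowski--Hlawka theorem \citep[Chapter~VI]{Cas}, some lattice of covolume one in $\R^\ell$ has no non-zero point in the open centered ball of volume one. This ball has radius at least $\sqrt{\ell/(2\pi e)}$. Multiply the lattice by $2\pi/v$ and call the result $\Lambda^*$. Its non-zero vectors have length at least $\sqrt{2\pi/e}\,\sqrt\ell/v>3\sqrt\ell/(2v)$. The lattice $\Lambda=\{x:k^\top x\in2\pi\mathbb Z\text{ for all }k\in\Lambda^*\}$ has covolume $v^\ell$.

Let $Q$ have density $f$, and let $P$ put mass $v^\ell f(x)$ at each $x\in\Lambda$. Poisson summation gives
\begin{equation}\label{pois}
\hat P(k)=\sum_{k'\in\Lambda^*}\hat f(k+k'),\qquad\sum_{x\in\Lambda}f(x+y)=v^{-\ell}\quad\text{for all }y .
\end{equation}
So $P$ is a probability measure, and $\hat P(k)=\hat Q(k)$ for $\|k\|\le\sqrt\ell/(2v)$. In particular, $P$ and $Q$ have the same moments. Under either one, $\E\|U\|^4\le\ell^2v^4\int t^4f_1(t)\,dt\le\eta m^2/4$. Markov's inequality then gives (B2).

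For the separation, let $S=\Lambda+B_{2\sigma\sqrt\ell}$. Then $(P*g)(S)\ge\Prob(\chi^2_\ell\le4\ell)\to1$. The second identity in \eqref{pois} also holds for $f*g$, and hence
\[
(Q*g)(S)\le v^{-\ell}\omega_\ell(2\sigma\sqrt\ell)^\ell\le(8\pi e/100)^{\ell/2}\to0 .
\]
Thus $\TV_\sigma(P,Q)\to1$. Finally, $|\hat\mu|\le2$ and $\hat\mu$ vanishes for $\|k\|^2\le\ell/(4v^2)$. Therefore
\[
\En_{\gamma_1}(P,Q)=\tfrac12\cM(1/m)\le2\,\Prob\Big(\chi^2_\ell\ge\frac{m\ell}{8v^2}\Big)\le2^{1+\ell/2}\exp\Big(-\frac{m\ell}{32v^2}\Big),
\]
which is at most $e^{-am^2}$ for large $m$.
\end{proof}

In the next two proofs, we write $\xi_2(\bZ)-\xi_1(\bZ)=b^{-1}\sum_iT_i$, where $T_i$ is the contribution of the $i$-th group. Given the class of $\bZ$, the $T_i$ are independent. The mean of $T_i$ is $\En_\gamma(\bF_{1,i},\bF_{2,i})$ for the first class, and the negative of this for the second.

\begin{proof}[\bf Proof of Lemma \ref{success}]
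By concavity, $\gamma(t)\le\gamma(1)(1+t)$. So (B2) bounds the second moment of each summand of \eqref{hb} by a constant. Given $\bZ$, the variable $T_i$ is a combination of two sample means and two $U$-statistics of order two. Hence $\E\,\Var(T_i\mid\bZ)\le A/n$.

By \citet{Sch}, there is a continuous map $\Psi$ from $\R^m$ into a Hilbert space with $\Psi(0)=0$ and $\|\Psi(x)-\Psi(y)\|^2=\gamma(m^{-1}\|x-y\|^2)$. Let $\zeta_j$ be the mean of $\Psi$ under $\bF_{j,i}$. Then $\En_\gamma(\bF_{1,i},\bF_{2,i})=\|\zeta_1-\zeta_2\|^2$ and
\[
\E(T_i\mid\bZ)=\|\Psi(\bZ_i)-\zeta_2\|^2-\|\Psi(\bZ_i)-\zeta_1\|^2 .
\]
The variance of this expression is at most $4\|\zeta_1-\zeta_2\|^2\,\E\|\Psi(\bZ_i)\|^2\le A\|\zeta_1-\zeta_2\|^2$. Thus $b^{-1}\sum_iT_i$ has mean $\pm\tilde\xi_b$ and variance at most $A(\tilde\xi_b+n^{-1})/b$. Chebyshev's inequality gives the first bound.

For the second bound, let $\tilde h_{jj'}$ be the mean of $h_b$ between independent observations from classes $j$ and $j'$. Except on an event of probability at most $An^2/(b\tilde\xi_b^2)$, all dissimilarities among the $2n+1$ observations are within $\tilde\xi_b/8$ of their means. Then $\psi_b(\bZ,\bX)\le\tilde\xi_b/4$ for every $\bX$ in the class of $\bZ$. For $\bX$ in the other class,
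\[
\psi_b(\bZ,\bX)\ge\frac{n-1}{2n-1}\big(|\tilde h_{12}-\tilde h_{11}|+|\tilde h_{12}-\tilde h_{22}|\big)-\frac{\tilde\xi_b}4\ge\frac{2\tilde\xi_b}3-\frac{\tilde\xi_b}4>\frac{\tilde\xi_b}4 .
\]
So $\bZ$ is classified correctly.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{failure}]
Rescale $\gamma$ so that $\gamma(4)=1$, and write $h(x,y)=\gamma(m^{-1}\|x-y\|^2)$. Fix $x_0$ with $\|x_0\|^2=m$, and let $H$ be uniform on $\{x_0,-x_0\}$. Put
\[
P'=\theta H+(1-\theta)P,\qquad Q'=\theta H+(1-\theta)Q .
\]
Let the groups be independent, with $(\bF_{1,i},\bF_{2,i})=(P',Q')$ for odd $i$ and $(Q',P')$ for even $i$. Then (B1)--(B3) hold, each group has energy $(1-\theta)^2\En$, and $0\le h\le2$ on the supports.

The component $H$ forces a minimum amount of variance. Fix the class of $\bZ$, and let $Y_0,\ldots,Y_{2n}$ be the values of one group in the $2n+1$ observations. For $u<v$, let $h^\circ_{uv}$ be the doubly centered part of $h(Y_u,Y_v)$. It differs from $h$ by a sum of functions of one variable. Hence its alternating sum over the four points $(\pm x_0,\pm x_0)$ equals that of $h$, which is $-2$. The sum of its squares over these points is therefore at least $1$. Each point has probability at least $\theta^2/4$, so $\E(h^\circ_{uv})^2\ge\theta^2/4$. The $h^\circ_{uv}$ are orthogonal to one another and to all functions of a single $Y_u$. It follows that
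\begin{equation}\label{floor}
\Var\Big\{\sum_{u<v}c_{uv}h(Y_u,Y_v)\Big\}\ge\frac{\theta^2}4\sum_{u<v}c_{uv}^2\qquad\text{for all real }c_{uv}.
\end{equation}

(a) In $T_i$, the $2n$ pairs that contain the test value have coefficients $\pm1/n$. By \eqref{floor}, $s_b^2=\sum_i\Var(T_i)\ge\theta^2b/(2n)\to\infty$. Also $|T_i|\le3$. Let $\Phi$ be the standard normal distribution function. By the Berry--Esseen theorem, $\sum_iT_i$ has strictly the wrong sign with probability at least
\[
\Phi\big(-b\max(\En,0)/s_b\big)-O(1/s_b).
\]
This tends to $1/2$, because $b/s_b\le\sqrt{2nb}/\theta$.

(b) Let $\bZ$ belong to the first class. Let $\bar h$ be the average of the means of $h$ under $P'\otimes P'$ and $Q'\otimes Q'$. Since $P'$ and $Q'$ alternate, both within-class means of $h_b$ equal $\bar h+O(1/b)$. The between-class mean is $\bar h+(1-\theta)^2\En$.

Consider the array of the quantities $\sqrt b\,(h_b-\bar h)$, indexed by the unordered pairs of the $2n+1$ observations. Its mean tends to zero. Its covariance matrix is bounded, and is at least $(\theta^2/4)I$ by \eqref{floor}. By the central limit theorem for bounded independent summands, every subsequence has a further subsequence along which the array converges in law to a non-degenerate Gaussian vector.

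The decision of NN-bgMADD is unchanged if all dissimilarities are shifted by a constant and multiplied by a positive number. The set of arrays for which it strictly prefers the second class is open. It is also non-empty. To see this, place $\bZ$ with the second class, and take entries $0$ within classes and $1$ between classes. Every non-degenerate Gaussian law gives this set positive probability. By the portmanteau theorem, the error cannot tend to zero along any subsequence.
\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{savg} and \ref{compare}]
We begin with the positive statements. By (B3), at least $\eta b/2$ groups have $\TV_\sigma\ge\eta/2$. The other groups have non-negative energy. So $\tilde\xi_b$ is at least $\eta/2$ times the relevant bound in Theorem~\ref{energy}. In every case $m=O(\log d)$, and hence $b=d^{1-o(1)}$.

For $\gamma_3$ with $\limsup\rho<1+\beta$, we get $\tilde\xi_b\ge d^{-(1+\beta)/2+\epsilon}$ eventually, for some $\epsilon>0$. Then $nb\tilde\xi_b^2\to\infty$, and $b\tilde\xi_b\to\infty$ because $\beta<1$. Lemma~\ref{success} gives part (a) of both theorems. For $\gamma_2$ with $\rho\le\rho_1$, and for admissible $\gamma$ with $m\le a_1\sqrt{\log d}$, we get $\tilde\xi_b\ge d^{-1/4}$ eventually if $\rho_1$ and $a_1$ are small enough. Lemma~\ref{success} applies again.

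We turn to the negative statements, in all of which $m\to\infty$. Along a subsequence with $\rho\to\infty$, they follow from Theorem~\ref{minimax}(b). We may therefore assume that $\rho$ is bounded. Then $b=d^{1-o(1)}$ and $n/b\to0$. We apply Lemma~\ref{failure} to the pairs in Theorem~\ref{examples}. Its boundedness condition holds for pairs in $\Ball$ by monotonicity, and for $\gamma_1$ because $\gamma_1\le1<2\gamma_1(4)$.

If $\liminf\rho>1+\beta$, Theorem~\ref{examples}(a) gives $\sqrt{nb}\max(\En,0)\le\sqrt{nb}/K_m\to0$. This proves Theorem~\ref{savg}(b). For $\gamma_2$, take $a$ from Theorem~\ref{examples}(b) and choose $\rho_2$ strictly between $C_\sigma/(C_\sigma+a)$ and $1$. If $\rho\ge\rho_2$, then $0\le\En\le d^{-1/2-\epsilon}$ eventually, for some $\epsilon>0$. For $\gamma_1$, Theorem~\ref{examples}(c) gives $0\le\En\le1/d$ eventually if $m\ge a_2\sqrt{\log d}$ and $a_2$ is large enough. In these two cases, both parts of Lemma~\ref{failure} apply. This completes the proof.
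\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Batu et~al.(2013)]{Batu}
T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D. Smith and P.~White. Testing closeness of discrete distributions. \emph{Journal of the ACM}, 60, 2013.

\bibitem[Beck and Chen(1987)]{BC}
J.~Beck and W.~W.~L. Chen. \emph{Irregularities of Distribution}. Cambridge University Press, 1987.

\bibitem[Bennett et~al.(2002)]{BSST}
C.~H. Bennett, P.~W. Shor, J.~A. Smolin and A.~V. Thapliyal. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. \emph{IEEE Transactions on Information Theory}, 48, 2002.

\bibitem[Bhattacharya and Valiant(2015)]{BV}
B.~B. Bhattacharya and G.~Valiant. Testing closeness with unequal sized samples. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem[Cassels(1959)]{Cas}
J.~W.~S. Cassels. \emph{An Introduction to the Geometry of Numbers}. Springer, 1959.

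\bibitem[Chakraborty and Zhang(2021)]{CZ}
S.~Chakraborty and X.~Zhang. A new framework for distance and kernel-based metrics in high dimensions. \emph{Electronic Journal of Statistics}, 15, 2021.

\bibitem[Chan and Hall(2009)]{CH}
Y.-B. Chan and P.~Hall. Scale adjustments for classifiers in high-dimensional, low sample size settings. \emph{Biometrika}, 96, 2009.

\bibitem[Colasanto et~al.(2026)]{Col}
F.~Colasanto, M.~Focardi, M.~Fornasier and F.~Mattesini. Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497, 2026.

\bibitem[Cover and Thomas(2006)]{CT}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}, second edition. Wiley, 2006.

\bibitem[Feller(1971)]{Fel}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume~II, second edition. Wiley, 1971.

\bibitem[Gerber et~al.(2023)]{GJPS}
P.~R. Gerber, T.~Jiang, Y.~Polyanskiy and R.~Sun. Density estimation using the perceptron. arXiv:2312.17701, 2023.

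\bibitem[Gerber and Polyanskiy(2022)]{GP}
P.~R. Gerber and Y.~Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126, 2022.

\bibitem[Goldfeld et~al.(2020)]{Gold}
Z.~Goldfeld, K.~Greenewald, J.~Niles-Weed and Y.~Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Transactions on Information Theory}, 66, 2020.

\bibitem[Hall et~al.(2005)]{HMN}
P.~Hall, J.~S. Marron and A.~Neeman. Geometric representation of high dimension, low sample size data. \emph{Journal of the Royal Statistical Society, Series B}, 67, 2005.

\bibitem[Harsha et~al.(2010)]{HJMR}
P.~Harsha, R.~Jain, D.~McAllester and J.~Radhakrishnan. The communication complexity of correlation. \emph{IEEE Transactions on Information Theory}, 56, 2010.

\bibitem[Pal et~al.(2016)]{PMG}
A.~K. Pal, P.~K. Mondal and A.~K. Ghosh. High dimensional nearest neighbor classification based on mean absolute differences of inter-point distances. \emph{Pattern Recognition Letters}, 74, 2016.

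\bibitem[Ramdas et~al.(2015)]{Ram}
A.~Ramdas, S.~J. Reddi, B.~P\'oczos, A.~Singh and L.~Wasserman. Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655, 2015.

\bibitem[Roy et~al.(2022a)]{Roy}
S.~Roy, S.~Sarkar, S.~Dutta and A.~K. Ghosh. On generalizations of some distance based classifiers for HDLSS data. \emph{Journal of Machine Learning Research}, 2022a. arXiv:1902.03295.

\bibitem[Roy et~al.(2022b)]{Roy2}
S.~Roy, S.~Sarkar, S.~Dutta and A.~K. Ghosh. On exact feature screening in ultrahigh-dimensional binary classification. arXiv:2205.03831, 2022b.

\bibitem[Schoenberg(1938)]{Sch}
I.~J. Schoenberg. Metric spaces and completely monotone functions. \emph{Annals of Mathematics}, 39, 1938.

\bibitem[Sz\'ekely and Rizzo(2013)]{SR}
G.~J. Sz\'ekely and M.~L. Rizzo. Energy statistics: a class of statistics based on distances. \emph{Journal of Statistical Planning and Inference}, 143, 2013.

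\bibitem[Valiant(2011)]{Val}
P.~Valiant. Testing symmetric properties of distributions. \emph{SIAM Journal on Computing}, 40, 2011.

\bibitem[Watson(1944)]{Wat}
G.~N. Watson. \emph{A Treatise on the Theory of Bessel Functions}, second edition. Cambridge University Press, 1944.

\bibitem[Yan and Zhang(2023)]{YZ}
J.~Yan and X.~Zhang. Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. \emph{Biometrika}, 110, 2023.

\end{thebibliography}

\end{document}
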